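# Online Ranking with Delayed Information: Beyond the Square-Root Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents arrive one at a time and receive irrevocable scores, and their true grades become known $\tau$ rounds later. We compare the ranking formed by the $T$ scores with that of the best of $2^d$ fixed scoring rules, charging each inverted pair its difference in grade. Standard forecasting bounds suggest a regret of order $T^{3/2}$. For fixed $\tau$, $b$-bit scores and $\log T\lesssim d\lesssim\min(b,T)$, we show that the minimax regret is
$$\Theta\big(T^{4/3}d^{2/3}+T^{3/2}d^{3/4}b^{-1/4}\big).$$
With pass/fail grades and unlimited precision, the minimax regret is $\Theta(d^2)$ for two-valued rules and fixed $\tau\ge1$, so it does not grow with $T$. In that case the system can even make a constant fraction fewer inversions than every rule, and the optimal ratio is $1-\Theta(1/\tau)$. The gains come from a tie-breaking scheme that places later agents so as to correct the ranks of earlier ones.

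## I. Introduction

Suppose an employer sends each applicant a provisional score based on the machine-graded part of a test, while the hand-graded part is still pending. At the end of the season the applicants are sorted by the scores they were sent. Ghosh and Ramchandran [1] study the accuracy of such scores through online convex optimization. They leave open the problem of ranking an agent among all agents, including those who have not yet arrived.

Ranking offers an opportunity that estimation does not. The order of two agents is decided only when the second one is scored. A grade that arrives too late to correct an agent's score can therefore still correct her rank: if she was underrated, later agents can be placed slightly below her. This suggests the following question.

*Problem: How well can irrevocable scores rank a stream of agents, compared with the best fixed scoring rule, and how much of the ranking error can delayed grades repair?*

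### A. Related work and Our Contribution

The literature on delayed online learning [1]–[4] treats losses that add over rounds. Online AUC maximization [5] evaluates both members of a pair with the current model, and [6] ranks the same items afresh in each round. In neither does an old score remain binding. Offline, optimal rankers for graded labels are studied in [7].

The closest model is secretary ranking, due to Assadi, Balkanski and Paes Leme [8]. There, agents arrive in random order and can be compared exactly with their predecessors before being placed. With $T$ positions the optimum is $\Theta(T^{3/2})$ inversions, and more positions reduce this number, eventually to zero. In our model the order is adversarial and an agent's grade is unknown when she is placed.

Online omniprediction [9], [10] competes with a finite class on many additive losses at once, with regret $\tilde O(\sqrt T)$. One such error for each of $T$ rank thresholds amounts to $T^{3/2}$. We know of no published bound for our objective. Our results are as follows.

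- For grades in $[0,1]$ we achieve regret $\tilde O(T^{4/3})$, and we determine the trade-off between regret and precision (Theorems 1 and 2). In particular, no method whose scores lie on a grid of polynomial size can improve on $T^{3/2}$.
- For pass/fail grades we make at most $1-c/(\tau+1)$ times the inversions of the best rule, plus a term independent of $T$ (Theorem 3).
- We show that this ratio is optimal up to the constant $c$, and that the additive term depends optimally on the size of the class (Theorem 4).

Several ingredients are known. Lemma 1 combines minimax forecasting with an exponential potential, as in [11], with the interleaving of [2]. Second-order forecasting guarantees are used for fast rates in [12]. Bisection on revealed outcomes appears in [8] and in the attack on sampling in [13]. Keeping random guesses that turn out to correlate with the labels resembles the leaderboard attack of [14]. We turn these effects into an exact pairwise bias under delay and use that bias to cancel the cost of learning.

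### B. System Model

Let $B=\tau+1$. In round $t$ the system sees a context $x_t\in\mathcal X$ and issues a score $s_t\in\mathbb R$. The grade $y_t\in\mathcal Y\subseteq[0,1]$ can be used from round $t+B$ on. In the notation of [1], $x_t=x_k^t$ and $y_t=g(x_k^t,x_u^t)$. The sequence $(x_t,y_t)$ is arbitrary but fixed in advance. The system knows $T$ and $\tau$ and may randomize.

Given a known function $r:\mathcal Y\to[1,2]$, put $r_t=r(y_t)$ and $w_{ij}=r_ir_j(y_i-y_j)$. An inverted pair costs $|w_{ij}|$ and a tied pair costs half as much. The total cost is
$$I(s)=\frac12\sum_{i<j}|w_{ij}|-\frac12\Gamma(s),\qquad \Gamma(s)=\sum_{i<j}\operatorname{sgn}(s_i-s_j)\,w_{ij}.$$
This covers three standard measures:

- With $r\equiv1$, an inversion costs the difference in grade.
- With $r\equiv1$ and $\mathcal Y=\{0,1\}$, $I$ is $1-\mathrm{AUC}$ times the number of pass/fail pairs.
- With $\mathcal Y=\{0,\frac12,1\}$ and $r=(1,2,1)$, every inversion costs one, as in Kendall's distance.

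Let $\mathcal H$ be a finite class of rules $h:\mathcal X\to\mathbb R$ with finite ranges, and let $M=\sum_{h}|h(\mathcal X)|$. We write $I(h)$ for the cost of the scores $h(x_t)$, and set $I^*=\min_h I(h)$. The regret is
$$R(T)=\mathbb E\,I(s)-I^*.$$
A system *uses $b$ bits* if its scores lie in a fixed set of at most $2^b$ reals. The case $b=\infty$ imposes no restriction. The letters $c$ and $C$ denote positive absolute constants.

## II. Ranking Real-Valued Grades with Fixed Delay

The system first assigns each agent to one of finitely many ordered *cells* by forecasting her grade. It then orders the agents within each cell. All proofs are in the Appendix.

### A. Forecasting under delay

A forecaster picks $z_t\in\mathcal Z$ in round $t$. A *test* is a sequence of functions $\phi_t(z,y)$, which may also depend on $x_t$ and on $z_1,\dots,z_{t-1}$.

**Lemma 1.** *Let $\mathcal Z$ or $\mathcal Y$ be finite, and consider $J$ tests with $|\phi_t|\le1/\eta$. Suppose that for every finitely supported law of a grade $Y$ there is a $z$ such that, for all tests and histories,*
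$$\mathbb E\big[\phi_t(z,Y)+\eta\,\phi_t(z,Y)^2\big]\le0.\tag{1}$$
*Then a forecaster with delay $\tau$ can ensure $\sum_{t\le t'}\phi_t(z_t,y_t)\le Z$ for all tests and all $t'\le T$, where $Z\ge0$ and $(\mathbb EZ^2)^{1/2}\le CB\log(2J)/\eta$.*

### B. Breaking ties with delayed grades

Each cell has a forecast grade $\theta$. Let $\chi_i=1$ if $y_i$ is at least the forecast grade of agent $i$'s cell, and $\chi_i=-1$ otherwise. Each cell runs its own copy of the following algorithm.

> **Algorithm 1: Delayed Majority Tie-Breaking**
>
> 1. Input: an odd integer $\ell\ge B$, and $k\in\{1,2,\dots,\infty\}$.
> 2. Initialization: set $o_1=0$. Divide the agents of the cell, in order of arrival, into stages of $2\ell$. The first $\ell$ agents of each of the first $k$ stages are *active*.
> 3. For stage $m=1,\dots,k$:
>    - Each agent $i$ draws a fair sign $\epsilon_i$. Her offset is $u_i=o_m+8^{-m}\epsilon_i$ if she is active, and $u_i=o_m+3\cdot8^{-m}\epsilon_i$ otherwise.
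>    - When the next stage opens, compute $\sum\epsilon_i\chi_i$ over the active agents of stage $m$. If it is positive, set $o_{m+1}=o_m$. Otherwise set $o_{m+1}=o_m\pm2\cdot8^{-m}$, with a fresh fair sign.
> 4. Give all remaining agents the offset $o_{k+1}$.

The $\ell$ inactive agents of a stage ensure that the required grades arrive in time. Write $i\prec j$ if $i$ is active and $j$ belongs to a later stage of the same cell.

**Lemma 2.** *The offsets lie in a fixed subset of $(-\frac12,\frac12)$ of size at most $8^k$. There is a number $\beta\in[1/\sqrt{8\ell},\,1/(2\sqrt\ell)]$, depending only on $\ell$, such that for fixed signs $\chi$ and all $i<j$ in the cell,*
$$\mathbb E\operatorname{sgn}(u_i-u_j)=\beta\chi_i\mathbf 1\{i\prec j\}.$$
*A cell with $n$ agents has at least $\frac n4\min(n,k\ell)-\ell n$ pairs $i\prec j$.*

Thus an underrated agent tends to finish above the later members of her cell, although her own score never changes.

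### C. Regret and precision

Wide cells create more ties to exploit, but they blur the order of agents whose grades are predictable. We therefore make the width of a cell proportional to a forecast $\sigma$ of the absolute error.

Let $1/\eta\ge40$ be an integer, and let $\sigma_0$ be the power of two in $(\frac1{2T},\frac1T]$. The cells are
$$\mathcal Z=\big\{(\theta,\sigma):\ \sigma\in\{1,\tfrac12,\dots,\sigma_0\},\ \ \theta\in\eta\sigma\mathbb Z\cap[0,1]\big\}.$$
We order them lexicographically and identify each cell with its integer position in this order.

> **Algorithm 2: Delayed Online Ranking**
>
> 1. Input: $\eta$, $\ell$, $k$.
> 2. For $t=1,\dots,T$:
>    - Obtain $z_t=(\theta_t,\sigma_t)$ from Lemma 1, using the tests in Appendix C.
>    - Obtain $u_t$ from the copy of Algorithm 1 in cell $z_t$.
>    - Issue $s_t=z_t+u_t$.

**Theorem 1.** *Let $\Lambda=\log(3MT)$ and $3\log_2T+17\le b\le\infty$. With suitable parameters, Algorithm 2 uses $b$ bits and satisfies*
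$$R(T)\le C\Big(B^{5/6}\Lambda^{2/3}\,T^{4/3}+(B\Lambda)^{3/4}\,T^{3/2}\,b^{-1/4}\Big).$$

**Theorem 2.** *Let $\{0,\frac12,1\}\subseteq\mathcal Y$ and $r(0)=r(1)=1$. Let $d\ge1$ be an integer, $d\le b\le\infty$ and $T\ge12Bd$. There is a class of $2^d$ rules, each with at most three values, such that every $b$-bit system has, on some sequence,*
$$R(T)\ge c\Big((Bd)^{2/3}\,T^{4/3}+B^{1/2}d^{3/4}\,T^{3/2}\,b^{-1/4}\Big).$$

**Remark 1.** Fix $\tau$, and let $\log_2T\le d\le T/(12B)$ and $b\ge3d+17$. For classes of $2^d$ rules with at most $T$ values each, we have $\Lambda=O(d)$, so the two theorems match up to constants. As $b$ grows from order $d$ to order $T^{2/3}d^{1/3}$, the regret per pair falls from $(d/T)^{1/2}$ to $(d/T)^{2/3}$. Further precision does not change the rate.

## III. Ranking Pass/Fail Grades

Now let $\mathcal Y=\{0,1\}$, $r\equiv1$ and $b=\infty$. The proof of Theorem 2 begins with a large group of middle-grade agents, against whom later mistakes cannot be repaired. With two grades there is no such group. Predictable agents sit at the two ends of the ranking, where the following lemma applies.

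**Lemma 3.** *There is a deterministic way to assign distinct offsets in $(-\frac12,\frac12)$ online that makes at most $\tau P^2$ inversions in any cell containing $P$ ones. The same holds with zeros and ones exchanged.*

We use Lemma 3 in the two end cells and Algorithm 1 in the others. The cells are equally spaced in log-odds.

**Theorem 3.** *There is a system such that, on every sequence of pass/fail grades,*
$$\mathbb E\,I(s)\le\Big(1-\frac cB\Big)I^*+CB^5\log^2(2MB).$$

**Theorem 4.** *Let $\tau\ge1$.*

*(a) There is a class with a single rule for which any guarantee $\mathbb E\,I(s)\le\rho I^*+o(T^2)$, uniform over sequences, requires $\rho\ge1-C/B$.*

*(b) If $T\ge Bd$, there is a class of $2^d$ two-valued rules such that every system has $R(T)\ge(Bd)^2/144$ on some sequence.*

**Remark 2.** The improvement over the best rule comes from placing later agents and does not reflect better prediction of any individual grade. Theorem 3 therefore also bears on evaluation. If a stream of scores is judged by its pooled AUC, a system that receives feedback can outscore every model in its class.

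## IV. Conclusion and Future Work

Delayed grades can repair a ranking even when no score may be revised. For fixed delay, we found the minimax regret for real-valued grades as a function of precision, and for pass/fail grades at unlimited precision. For pass/fail grades we also found how the optimal ratio depends on the delay.

The powers of $B$ in Theorems 1 and 2 do not match, and neither do those in the additive terms of Theorems 3 and 4(b). We have not addressed running time, grades that react to the issued scores, or Kendall's distance with more than three grades.

## Appendix

### A. Proof of Lemma 1

Treat each residue class $a$ modulo $B$ separately, and define
$$W_t=\sum_\phi\exp\Big(\eta\sum_{i\le t,\ i\equiv a}\phi_i(z_i,y_i)\Big).$$
In a round $t\equiv a$, every term of $W_{t-1}$ is known. Consider the game in which the forecaster picks $z$, an opponent picks $y$, and the forecaster pays $W_t-W_{t-1}$.

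Since $e^u\le1+u+u^2$ for $|u|\le1$, condition (1) gives a reply with nonpositive expected payment to every mixed strategy of the opponent. The game is bounded and one player has finitely many actions, so the minimax theorem applies. It gives a finitely supported law of $z$ with expected payment at most $1/T$ for every $y$. Draw $z_t$ from this law.

Then $W_t+(T-t)/T$ is a nonnegative supermartingale starting at $J+1\le2J$. Ville's inequality gives $\Pr(\max_tW_t\ge2Je^u)\le e^{-u}$. Hence $Z_a=\eta^{-1}\log\max_{t\ge0}W_t$ is nonnegative and has $L^2$ norm at most $(\log2J+\sqrt2)/\eta$. It bounds every partial test sum within class $a$. Take $Z=\sum_aZ_a$. ∎

### B. Proof of Lemma 2

Every offset has absolute value at most $3\sum_{m\ge1}8^{-m}=3/7$. For finite $k$, it is also a multiple of $8^{-k}$. This proves the first claim.

If $i$ and $j$ share a stage $m\le k$, then $u_i-u_j$ is symmetric about zero. If both come after stage $k$, they tie.

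Now let $i$ be in stage $m\le k$ and $j$ in a later stage. We have $|u_j-o_{m+1}|\le\frac37 8^{-m}$ and $|u_i-o_{m+1}|\ge8^{-m}$, so
$$\operatorname{sgn}(u_i-u_j)=\operatorname{sgn}(u_i-o_{m+1}).$$
For inactive $i$, this sign is $\epsilon_i$ and has mean zero. For active $i$, it is $\epsilon_i$ when the sum in Algorithm 1 is positive, and an independent fair sign otherwise. Its mean is therefore $\chi_i/2$ times the probability that the other $\ell-1$ terms sum to zero. That probability is $2^{1-\ell}\binom{\ell-1}{(\ell-1)/2}$, which lies in $[1/\sqrt{2\ell},1/\sqrt\ell]$.

Finally, the number of $\prec$-predecessors of the $j$th agent in the cell is
$$\ell\min\Big(k,\Big\lfloor\frac{j-1}{2\ell}\Big\rfloor\Big)\ge\min(k\ell,j/2)-\ell\ge\frac j{2n}\min(k\ell,n)-\ell.$$
Summing over $j\le n$ gives the last claim. ∎

### C. Proof of Theorem 1

**The tests.** For $z=(\theta,\sigma)$, write $\xi=r(y)(y-\theta)$, so that $|\xi|\le2$. We use two kinds of test.

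(i) The tests $\phi=g\xi-10\eta\sigma|g|$, where $g$ is one of
$$\tfrac12\big[\operatorname{sgn}(h(x_t)-v)-\operatorname{sgn}(z-z')\big],\qquad \pm\mathbf 1\{z=z'\},$$
for $h\in\mathcal H$, $v\in h(\mathcal X)$ and $z'\in\mathcal Z$.

(ii) For each $z'$ of scale above $\sigma_0$, the test that equals $\sigma/8-|\xi|$ if $z=z'$ and the next agent in that cell is active, and equals zero otherwise.

All tests are bounded by $3$, and $J\le(M+3)|\mathcal Z|$.

To verify (1), fix a law of $Y$. Let $\mu=\mathbb E[r(Y)Y]/\mathbb E\,r(Y)$ and $\bar\sigma=\mathbb E[r(Y)|Y-\mu|]$. Then $\bar\sigma\le1$, because a law on $[0,1]$ has mean absolute deviation at most $\frac12$. Let $\sigma$ be the smallest scale that is at least $\bar\sigma$, and let $\theta$ be the grid point of that scale nearest to $\mu$. Then
$$|\mathbb E\xi|\le\eta\sigma,\qquad \big|\mathbb E|\xi|-\bar\sigma\big|\le\eta\sigma,\qquad \mathbb E\xi^2\le4\sigma.$$
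For a test of kind (i), it follows that $\mathbb E\phi\le-9\eta\sigma|g|$ and $\mathbb E\phi^2\le(8+200\eta^2)\sigma|g|\le9\sigma|g|$. For a nonzero test of kind (ii), we have $\bar\sigma>\sigma/2$, so $\mathbb E\phi\le-\sigma/8$ and $\mathbb E\phi^2\le5\sigma$. Since $\eta\le1/40$, (1) holds in both cases.

**The cost of ranking by cells.** Fix $h$ and put
$$D_{ij}=\operatorname{sgn}(h(x_i)-h(x_j))-\operatorname{sgn}(z_i-z_j).$$
The array $D$ is antisymmetric, and $D_{ij}(\theta_i-\theta_j)=-|D_{ij}||\theta_i-\theta_j|$. Also,
$$w_{ij}=r_j\xi_i-r_i\xi_j+r_ir_j(\theta_i-\theta_j).\tag{2}$$
Writing $I(z)$ for the cost of the scores $z_t$, we obtain
$$2\big(I(z)-I(h)\big)=\sum_jr_j\sum_i\Big(D_{ij}\xi_i-\tfrac12r_i|D_{ij}||\theta_i-\theta_j|\Big).\tag{3}$$
Apply test (i) with $v=h(x_j)$ and $z'=z_j$, and use $r_i\ge1$. The inner sum is at most
$$2Z+\sum_i|D_{ij}|\big(10\eta\sigma_i-\tfrac12|\theta_i-\theta_j|\big).$$
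Let $n_z$ be the number of agents in cell $z=(\theta_z,\sigma_z)$. Let $m_z\ge n_z$ be the number of agents $j$ with $|\theta_j-\theta_z|\le20\eta\sigma_z$. Dropping negative terms gives
$$I(z)-I(h)\le20\eta\sum_z\sigma_zn_zm_z+2TZ.\tag{4}$$
At each scale, an agent is counted in at most $41$ of the $m_z$. Hence
$$\sum_z\sigma_zm_z^2\le82T^2.\tag{5}$$

**The gain from tie-breaking.** The forecasts do not depend on the coins of Algorithm 1. By Lemma 2, the expected cost given the forecasts is
$$\bar I=I(z)-\frac\beta2\sum_{i\prec j}\chi_iw_{ij}.$$
For $i\prec j$, identity (2) gives $\chi_iw_{ij}=r_j|\xi_i|-\chi_ir_i\xi_j$.

For fixed $j$, the agents $i\prec j$ are the active agents of her cell up to some time. Test (ii) therefore gives
$$\sum_{i:\,i\prec j}|\xi_i|\ge\sum_{i:\,i\prec j}\frac{\sigma_j-\sigma_0}8-Z.$$
This holds trivially when $\sigma_j=\sigma_0$.

For fixed $i$, the agents $j\succ i$ form a final segment of her cell. Their sum is a difference of two partial sums, so test (i) gives $|\sum_{j\succ i}\xi_j|\le20\eta\sigma_in_{z_i}+2Z$. Using the pair count in Lemma 2 and $\sigma_0\le1/T$, we get
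$$\sum_{i\prec j}\chi_iw_{ij}\ge\sum_z\sigma_zn_z\Big(\frac{\min(n_z,k\ell)}{32}-\frac\ell8-40\eta n_z\Big)-T-5TZ.$$
Combining this with (4) and $\beta\le1/(2\sqrt\ell)$ yields
$$\bar I-I(h)\le\sum_z\sigma_zn_z\Big(30\eta m_z-\frac\beta{64}\min(n_z,k\ell)\Big)+T\sqrt\ell+4TZ.\tag{6}$$

**The parameters.** Put $k=\lfloor b/6\rfloor$ and
$$\eta_*=\min\Big\{(\sqrt B\Lambda/T)^{1/3},\ (kB\Lambda/T^2)^{1/4}\Big\}\ge T^{-1/2}.$$
If $\eta_*>1$, the claimed bound follows from $I\le2T^2$. Otherwise let $1/\eta=\lceil40/\eta_*\rceil\le41\sqrt T$. Then $|\mathcal Z|\le8T/\eta\le328T^{3/2}\le2^{b/2}$. So there are at most $|\mathcal Z|8^k\le2^b$ possible scores, and $\mathbb EZ\le CB\Lambda/\eta$.

Let $\ell$ be the least odd integer that is at least $\max\{B,(6000\eta T/k)^2\}$. Then $\beta k\ell/64\ge30\eta T$, so cells with $n_z>k\ell$ contribute at most zero to (6). Maximizing over $n_z$ shows that any other cell contributes at most $C\sigma_z\eta^2m_z^2/\beta$. By (5) and $T\le C\eta^2T^2$,
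$$R(T)\le C\Big(\eta^2T^2\sqrt\ell+\frac{TB\Lambda}\eta\Big)\le C\Big(\eta^2T^2\sqrt B+\frac{\eta^3T^3}k+\frac{TB\Lambda}\eta\Big).$$
Each term is at most $CTB\Lambda/\eta_*$, which gives the theorem. ∎

### D. Proof of Theorem 2

Let
$$m=\Big\lfloor\max\Big\{\frac T{12B\sqrt{db}},\ \Big(\frac T{12Bd}\Big)^{2/3}\Big\}\Big\rfloor\ge1,\qquad n=dmB\le T/12.$$
The first $T-n$ agents, called *early*, have context $0$ and grade $\frac12$. The remaining *late* agents form $d$ groups with contexts $1,\dots,d$. Each group consists of $m$ batches of $B$ consecutive agents. A late agent has grade $(1+\zeta_t)/2$, where $\zeta_t$ is a fair sign shared by her batch and independent across batches. The class consists of all rules with $h(0)=0$ and $h(g)=\pm1$ for $g\ge1$.

For any scores, the pairs of late agents contribute
$$\frac12\sum_{t,j\text{ late}}\zeta_t\operatorname{sgn}(s_t-s_j)\tag{7}$$
to $\Gamma$.

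Let $U_g$ be the sum of $\zeta_t$ over group $g$, and choose $h$ with $h(g)U_g=|U_g|$. For this rule (7) is nonnegative, because $\sum_j\operatorname{sgn}(h(g)-h(x_j))$ is zero or has the sign of $h(g)$. The early–late pairs contribute at least $\frac T4\sum_g|U_g|$. Khintchine's inequality gives $\mathbb E|U_g|\ge B\sqrt{m/2}$, so
$$\mathbb E\max_h\Gamma(h)\ge TBd\sqrt m/6.$$

For the system, the sign of a batch is independent of all scores issued up to the end of that batch. Early–late pairs therefore contribute zero in expectation. Expression (7) is at most
$$\frac n2\max_v\sum_{t\text{ late}}\zeta_t\operatorname{sgn}(s_t-v),$$
where $v$ ranges over the permitted scores. For fixed $v$, the sum is a martingale with $dm$ increments bounded by $B$. The expected maximum is thus at most $\min(n,2B\sqrt{dmb})$. By the choice of $m$,
$$\mathbb E\Gamma(s)\le nB\sqrt{dm}\,\min(\sqrt{dm},\sqrt b)\le TBd\sqrt m/12.$$
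The regret averaged over sequences is at least $TBd\sqrt m/24$. Substituting $m$ proves the theorem. ∎

### E. Proof of Lemma 3

Let the *ceiling* be the minimum of $\frac12$ and the offsets of the agents currently known to have grade one. Place each new agent midway between the ceiling and the largest earlier offset strictly below it, using $-\frac12$ if there is none.

Suppose a zero $j$ lies above some one, and let $i$ be the earliest one below $j$. If $i$ arrived after $j$, then $u_j>u_i$ forces $u_j$ to be at least the ceiling at time $i$. That ceiling is the offset of a one that arrived before $i$ and lies below $j$, a contradiction.

So $i$ arrived before $j$, and her grade was unknown when $j$ was placed. Hence $i<j\le i+\tau$. There are at most $\tau P$ such zeros, and each is inverted with at most $P$ ones. ∎

### F. Proof of Theorem 3

**The system.** Take $k=\infty$ and odd $\ell\in\{B,B+1\}$. Let $\eta=c_0\beta$, where $c_0\le1/40$ is an absolute constant fixed below. The cells are the integers $a$ with $|a|\le A=\lceil\eta^{-1}\log(128B)\rceil$. Put
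$$\theta_a=\frac1{1+e^{-a\eta}},\qquad \sigma_a=\theta_a(1-\theta_a),\qquad \delta=\theta_{-A}\le\frac1{128B}.$$
As functions of the log-odds, $\theta$ has derivative $\sigma$, and $\log\sigma$ is $1$-Lipschitz.

The forecaster picks $p\in[0,1]$. Let $p'$ be $p$ clipped to $[\delta,1-\delta]$. The agent enters the cell $a$ for which $a\eta$ is nearest to the log-odds of $p'$, so $|p'-\theta_a|\le\eta\sigma_a$. Her score is $a$ plus an offset. Cell $-A$ takes offsets from Lemma 3, cell $A$ from its mirror image, and the other cells from Algorithm 1.

We introduce auxiliary weights $r=r(p,y)\in[0,1]$. Set $r=1$ except in two cases:
$$r(p,0)=\frac{p(1-\delta)}{(1-p)\delta}\quad\text{if }p<\delta,\qquad r(p,1)=\frac{(1-p)(1-\delta)}{p\delta}\quad\text{if }p>1-\delta.$$
Reweighting Bernoulli$(p)$ by $r$ gives a nonnegative multiple of Bernoulli$(p')$. Let $\tilde I$ be the cost computed with the weights $r_t=r(p_t,y_t)$. Then $\tilde I(h)\le I(h)$, and identity (3) holds for $\tilde I$, with $z_t$ denoting the cell of agent $t$.

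**The tests.** We use $\phi=r\psi$ with $\psi=g(y-\theta_a)-|g|\kappa$, for the following choices:

(i) $g=\frac12[\operatorname{sgn}(h(x_t)-v)-\operatorname{sgn}(a-a')]$ and $\kappa=\max(10\eta\sigma_a,\frac12|\theta_a-\theta_{a'}|)$.

(ii) $g=\pm\mathbf 1\{a=a'\}$, with or without restriction to active agents, and $\kappa=\sigma_a/2$.

In both cases $10\eta\sigma_a\le\kappa\le1$. Under Bernoulli$(p')$ we have $\mathbb E(Y-\theta_a)^2\le2\sigma_a$, and hence
$$\mathbb E[\psi+\eta\psi^2]\le|g|\big(5\eta\sigma_a-(1-2\eta)\kappa\big)\le0.$$
Since $r^2\le r$, the forecast $p$ satisfies (1) against Bernoulli$(p)$. There are at most $(M+4)(2A+1)$ tests, a number independent of $T$.

**The cost of ranking by cells.** Let $P_a$ and $Q_a$ be the total weights of ones and zeros in cell $a$. Put
$$n_a=P_a+Q_a,\qquad n=\sum_an_a,\qquad S=\sum_a\sigma_an_a^2.$$
If $|a-a'|\ge40$, then $|\theta_a-\theta_{a'}|\ge\sigma_a(1-e^{-40\eta})\ge20\eta\sigma_a$. So (3) and test (i) give
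$$\tilde I(z)\le I(h)+nZ+10\eta\sum_{|a-a'|<40}\sigma_an_an_{a'}\le I(h)+nZ+C\eta S.\tag{8}$$
The last step uses $\sigma_a\le e\,\sigma_{a'}$ for these pairs.

Test (ii) gives
$$|P_a-\theta_an_a|=|Q_a-(1-\theta_a)n_a|\le\tfrac12\sigma_an_a+Z.\tag{9}$$
Consequently,
$$P_aQ_{a'}\le\tfrac94\theta_a(1-\theta_{a'})n_an_{a'}+\tfrac32Z(n_a+n_{a'}).$$
Moreover $\theta_a(1-\theta_{a'})=\sqrt{\sigma_a\sigma_{a'}}\,e^{-(a'-a)\eta/2}$. Applying Cauchy–Schwarz for each value of $a'-a$ and summing the geometric series, we obtain
$$\tilde I(z)\le\sum_{a\le a'}P_aQ_{a'}\le CS/\eta+3(2A+1)nZ.\tag{10}$$
Average (8) and (10) with coefficients $1-\eta^2$ and $\eta^2$. Since $\eta\le B^{-1/2}$, we have $\eta^2A\le C$. Therefore
$$\tilde I(z)\le(1-\eta^2)I(h)+C_1\eta S+CnZ,\tag{11}$$
where $C_1$ does not depend on $c_0$.

**The gain within cells.** In an inverted pair from different cells, the one is not in cell $A$ and the zero is not in cell $-A$. Both therefore have weight one. So the system's expected cost $\bar I$ given the forecasts equals $\tilde I(z)-\sum_aG_a$, where $G_a$ is $\frac12P_aQ_a$ minus the expected true cost inside cell $a$.

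In an interior cell, all weights are one and $\chi_iw_{ij}=|y_i-y_j|$. If an agent has $\nu$ predecessors under $\prec$, test (ii) shows that at least $\sigma_a\nu/2-Z$ of them have each grade. Lemma 2 then gives
$$G_a\ge\frac\beta{16}\sigma_an_a^2-(\sqrt\ell+Z)n_a.$$

In cell $a=-A$, inequality (9) gives $P_a\ge\theta_an_a/2-Z$ and $Q_a\ge(1-\theta_a)n_a/2-Z$. Hence
$$P_aQ_a\ge\sigma_an_a^2/4-Zn_a/2,$$
where the right side is nonpositive if either of those lower bounds is negative. By Lemma 3 and (9), the true cost inside this cell is at most
$$\tau P_a^2\le B\big(\tfrac92\delta^2n_a^2+2Z^2\big)\le\tfrac1{16}\sigma_an_a^2+2BZ^2.$$
Thus $G_a\ge\sigma_an_a^2/16-Zn_a-2BZ^2$. Cell $A$ is symmetric.

Now fix $c_0=\min\{1/40,\,1/(32C_1)\}$. Subtracting the gains from (11) gives
$$\bar I\le(1-\eta^2)I(h)-\frac\beta{32}S+C(Z+\sqrt B)n+4BZ^2.$$
By Cauchy–Schwarz,
$$n^2\le S\sum_a\sigma_a^{-1}\le4S\sum_ae^{|a|\eta}\le CSB/\eta.$$
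Maximizing over $S$, and using $\eta\beta\ge c/B$, we get
$$\bar I\le(1-\eta^2)I(h)+CB^2(Z^2+B).$$
Finally, $\eta^2\ge c/B$, and Lemma 1 gives $\mathbb EZ^2\le CB^3\log^2(2MB)$. ∎

### G. Proof of Theorem 4

**Part (a).** Divide time into batches of $B$ rounds. Each batch receives an independent uniform context from $\mathcal G=\{1/B,2/B,\dots,1\}$. Write $p_t$ for the context of agent $t$. Given the contexts, the grades are independent Bernoulli$(p_t)$. The single rule is $h(p)=p$.

Two agents with contexts in $[\frac14,\frac34]$ have expected cost at least $1/16$ under $h$, so $\mathbb EI(h)\ge cT^2$. It therefore suffices to prove, for fixed $B$, that
$$\mathbb E[\Gamma(s)-\Gamma(h)]\le CT^2/B+o(T^2).\tag{12}$$

*Reduction to a monotone fit.* Pairs within a batch contribute at most $TB$ to (12). Fix $j$ in batch $n+1$ and consider her pairs with the agents $i\le nB$. In expectation we may replace $y_j$ by $p_j$, which is independent of the earlier batches. Let
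$$F(p)=\max_v\sum_{i\le nB}(y_i-p)\mathbf 1\{s_i>v\}.$$
Since $\operatorname{sgn}(u)=\mathbf 1\{u>0\}+\mathbf 1\{u\ge0\}-1$, these pairs contribute at most $2\Delta_n$ to (12), where
$$\Delta_n=\mathbb E\,\frac1B\sum_{p\in\mathcal G}\Big(F(p)-\sum_{i\le nB}(p_i-p)_+\Big).$$
The sets $\{i:s_i>v\}$ form a chain, and the maximizing set shrinks as $p$ grows. Let $f_i$ be the fraction of $p\in\mathcal G$ whose maximizing set contains $i$. Then $f_i$ is a nondecreasing function of $s_i$ with values in $\mathcal G\cup\{0\}$. Summing over $p$ shows that agent $i$ contributes
$$y_if_i-\tfrac12f_i(f_i+\tfrac1B)-\tfrac12p_i(p_i-\tfrac1B)\le\psi_i(f_i)+\tfrac1{2B},$$
where $\psi_i(v)=(y_i-p_i)v-\frac12(v-p_i)^2$. Hence
$$\Delta_n\le\frac n2+\mathbb E\max_f\sum_{i\le nB}\psi_i(f_i),\tag{13}$$
with the maximum taken over all such monotone $f$.

*Fixing first occurrences.* The *record* of $f$ lists each value $v$ that $f$ takes, together with the first index $t_v$ at which it does so. There are at most $(T+1)^{B+1}$ possible records. Fix one. At most $B+1$ batches contain some $t_v$, and each contributes at most $B$ to the sum in (13).

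Consider any other batch $m$. Let $v_1<\dots<v_q$ be the values recorded before it, and put $\alpha_g=s_{t_{v_g}}$. If the $\alpha_g$ are not strictly increasing, no monotone $f$ has this record, and we set $X_m=0$. Otherwise every $f$ with this record behaves as follows on the batch:

- It equals $v_1$ on scores below $\alpha_1$, and $v_q$ on scores from $\alpha_q$ upward.
- On $[\alpha_g,\alpha_{g+1})$, it takes only the values $v_g$ and $v_{g+1}$, with at most one switch.

Let $X_m$ be the maximum of the batch's sum over all assignments of this form. Then $|X_m|\le2B$.

*The conditional mean of $X_m$.* Condition on the system's coins, the earlier batches, and the context $p$ of batch $m$. This fixes the scores of the batch and leaves its grades independent. The two outer intervals contribute nonpositive means.

Take an inner interval containing $N$ agents. Let $\lambda=v_{g+1}-v_g$, let $\gamma$ be the distance from $p$ to $(v_g+v_{g+1})/2$, and let $v$ be whichever of $v_g,v_{g+1}$ is nearer to $p$. Assigning $v$ to all $N$ agents has mean $-N(v-p)^2/2$. Switching agent $i$ to the other value adds $\lambda(\pm(y_i-p)-\gamma)$, and the switched agents form an initial segment of a fixed order.

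The expected gain from the best segment is at most $\lambda\sqrt N$, by Doob's inequality. It is also at most $\lambda/(8\gamma)$. Indeed, Hoeffding's lemma makes $\exp\big(8\gamma\sum_i(\pm(y_i-p)-\gamma)\big)$ a supermartingale, so Ville's inequality applies. The interval's expected contribution is therefore at most:

- $\lambda\sqrt N-N\lambda^2/32\le8$, if $\gamma<\lambda/4$;
- $\lambda/(8\gamma)\le\frac12$, if $\lambda/4\le\gamma\le\lambda$;
- $\lambda\sqrt N-N\gamma^2/8\le2\lambda^2/\gamma^2$, if $\gamma>\lambda$.

In each case the bound is at most $8\min(1,\lambda^2/\gamma^2)$. By comparison with an integral, its average over $p\in\mathcal G$ is at most $8(4\lambda+2/B)\le48\lambda$, since $\lambda\ge1/B$. The gaps $\lambda$ sum to at most one, so $\mathbb E[X_m\mid\text{past}]\le48$.

Azuma's inequality and a union bound over records now bound the expected maximum in (13) by
$$48n+CB\sqrt{T\log(T+1)}+B(B+1).$$
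Thus $\Delta_n\le49T/B+o(T)$, uniformly in $n$. Summing over $j$ proves (12).

**Part (b).** Take $d$ batches of $B$ rounds. In batch $g$, give $\lfloor B/2\rfloor$ agents the context $(g,+)$ and equally many the context $(g,-)$. A fair coin decides which of these two sets has grade one, and the other has grade zero. All remaining agents have grade zero and a separate context. Each of the $2^d$ outcomes of the coins defines a rule that outputs the corresponding grades. For this class, $I^*=0$.

Match the two sets of each batch in pairs. Call a pair *bad* if its one is scored no higher than its zero. Each pair is bad with probability at least $\frac12$, so the number $X$ of bad pairs satisfies $\mathbb EX\ge Bd/6$.

Given two bad pairs, the lower of their two ones is scored no higher than the zero of the other pair. Therefore
$$I(s)\ge\frac12\Big(X+\binom X2\Big)\ge\frac{X^2}4.$$
Jensen's inequality gives $\mathbb EI(s)\ge(Bd)^2/144$. ∎
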